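\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\title{The Price of Decoupling in Nonconvex Federated Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully first-order bilevel methods keep two copies of the lower-level variable and solve a penalized minimax problem. Under mean-squared smoothness, $O(\epsilon^{-4})$ samples suffice when the lower level is strongly convex. Under the Polyak--\L{}ojasiewicz (PL) condition, variance reduction and smoothing have only reached $O(\epsilon^{-5})$. We prove that this gap is unavoidable for every \emph{decoupled} method, that is, every method that moves each copy within the span of its own gradients. At the standard penalty, and for condition numbers $\kappa\gtrsim\log^2(1/\epsilon)$, such methods need $\Theta(\kappa^9/\epsilon^5)$ samples to make the hypergradient smaller than $\epsilon$. We also prove that if they use one update rule with a learning-rate ratio $o(\kappa)$, they can fail to converge at all. Both results hold although the two copies start at exact, nearly identical solutions. The cause is an overparameterization that forces the copies apart along the set of lower-level solutions. Both obstructions disappear under strong convexity. Under the PL condition, they disappear once a single term pulls one copy toward the other, which gives a single-loop federated method with $\tilde O(\epsilon^{-4})$ samples and $O(\epsilon^{-2})$ communication rounds.
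\end{abstract}

\section{Introduction}
Tuning hyperparameters or pruning a model on data held by $K$ clients leads to the federated stochastic bilevel problem
\begin{align}\label{eq:bilevel}
\min_x\ \Phi(x)=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_y g(x,y),
\end{align}
where $f=\frac1K\sum_k f^{(k)}$, $g=\frac1K\sum_k g^{(k)}$, and client $k$ can sample gradients of $f^{(k)}$ and $g^{(k)}$. Fully first-order methods \cite{kwon23,kwon24,chen24,yzhang26} fix a small penalty $\rho>0$ and solve
\begin{align}\label{eq:minimax}
\min_{x,y}\max_z\ F(x,y,z)=h(x,y)-g(x,z),\qquad h=\rho f+g .
\end{align}
Here $y$ and $z$ are two copies of the lower-level variable.

When the lower level trains an overparameterized model, strong convexity fails and the PL condition is the usual substitute \cite{liu22}. For this setting, Zhang, Yu, Lu and Gao \cite{source} recently proposed FedDS-BVRFO, which combines variance reduction with proximal smoothing of all three variables. It uses $O(\kappa^{15/2}/\epsilon^5)$ samples in total and $O(\kappa^4/\epsilon^3)$ rounds. Its three learning rates have the same order, although its primal smoothing centers move $\kappa$ times more slowly than its dual one.

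That work leaves two points unexplained. First, it describes the exponent $5$ as optimal, but no lower bound supports this, and the exponent $4$ is attainable under strong convexity \cite{kkl24,xchen26}. Second, it does not settle whether the remaining slow time scale can be removed. We therefore ask:

\textbf{Are $\epsilon^{-5}$ samples and a slow time scale really needed when the lower level is only PL, and if so, which feature of current methods is responsible?}

Lower bounds for minimax problems do not answer this question, because Eq.~(\ref{eq:minimax}) is very special. As long as $\|y-z\|=O(\rho)$, its two $g$ terms nearly cancel, and so does their noise. Under the PL condition there is, for every $x$, a pair of exact solutions this close to each other. A lower bound must therefore show that a method which starts from such a pair cannot stay near one, however it is tuned. We prove exactly this.

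\begin{table}[t]
\centering\small
\caption{Total sample complexity under mean-squared smoothness. Our entries use $\rho\asymp\epsilon/\kappa^3$, in the parameter range of Corollary~\ref{cor:main}. A dot stands for an unspecified dependence on $\kappa$.}
\begin{tabular}{llll}
\toprule
\textbf{Methods} & \textbf{Lower level} & \textbf{Measure} & \textbf{Samples}\\
\midrule
Kwon, Kwon and Lyu \cite{kkl24} & strongly convex & hypergradient & $O(\cdot/\epsilon^4)$\\
Chen et al.\ \cite{xchen26} & strongly convex & hypergradient & $O(\kappa^9/\epsilon^4)$\\
Kwon et al.\ \cite{kwon24} & PL & penalized & $O(\cdot/\epsilon^5)$\\
FedDS-BVRFO \cite{source} & PL & penalized & $O(\kappa^{15/2}/\epsilon^5)$\\
\midrule
All decoupled (Corollary~\ref{cor:main}) & PL & penalized & $\Omega(\kappa^6/\epsilon^5)$\\
Best decoupled (Corollary~\ref{cor:main}) & PL & hypergradient & $\Theta(\kappa^9/\epsilon^5)$\\
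Decoupled (Theorem~\ref{thm:tether}) & strongly convex & hypergradient & $\tilde O(\kappa^{10}/\epsilon^4)$\\
Tethered (Theorem~\ref{thm:tether}) & PL & hypergradient & $\tilde O(\kappa^{10}/\epsilon^4)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Theoretical contribution.} We determine the sample complexity of decoupled methods up to a constant factor, jointly in $\kappa$, $\rho$ and $\epsilon$. The class allows arbitrary learning rates, momentum, smoothing, variance reduction, inner loops and local steps. We also show that no update rule shared by $x$ and $z$ works with a learning-rate ratio $o(\kappa)$.
\item \textbf{Algorithmic contribution.} Pulling $y$ toward $z$, instead of toward its own past, removes both obstructions. The resulting method has a single loop and needs no momentum, smoothing centers or heterogeneity bound.
\end{itemize}

\section{Related Work}
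\subsection{Federated and Stochastic Bilevel Optimization}
Stochastic methods based on Eq.~(\ref{eq:minimax}) were analyzed in \cite{kwon23} under strong convexity, in \cite{kwon24,chen24} under the PL condition, and in \cite{yzhang26,source} for federated problems. Kwon, Kwon and Lyu \cite{kkl24} observed that under strong convexity, sharing samples between nearby copies cancels the noise and gives $O(\epsilon^{-4})$. They keep the copies close by a projection. The methods of \cite{bome,meha} also link the copies, through initialization and through a Moreau envelope. Our algorithm is a variant of these ideas, and our lower bounds show why such a link matters under the PL condition.

For strongly convex lower levels, $\Omega(\epsilon^{-6})$ samples are needed without mean-squared smoothness \cite{gu26,pan26}. With it, $\Omega(\epsilon^{-4})$ is known for a restricted oracle \cite{kkl24}. The dependence on $\kappa$ is studied in \cite{cjz26}. We know of no earlier $\Omega(\epsilon^{-5})$ bound under mean-squared smoothness. We use the chain of Carmon et al.\ \cite{carmon20} and its randomization by Arjevani et al.\ \cite{arjevani23}. The new ingredient is Lemma~\ref{lem:split}.

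\subsection{Smoothing and Learning-Rate Ratios}
In general minimax problems, gradient descent ascent (GDA) needs a learning-rate ratio $\Omega(\kappa)$ under strong concavity \cite{li22} and $\Omega(\kappa^2)$ under the PL condition \cite{ha26}. Smoothing with a slowly moving primal center allows a constant ratio \cite{yang22}. These negative results do not transfer to Eq.~(\ref{eq:minimax}). Indeed, we show that equal learning rates work there when $g$ is strongly convex. The conserved quantity in our Theorem~\ref{thm:unified} is a borderline case of the quadratic instability in \cite{li22}. What is new is that a bilevel problem can force a method into it.

\section{Method}
\subsection{Decoupled and Unified Methods}
In one oracle call, a client $k$ chooses finitely many points $(x,y,z)$ and then draws one fresh sample $\xi$. It receives $\nabla h^{(k)}(x,y;\xi)$ and $\nabla g^{(k)}(x,z;\xi)$ at all of these points. We count calls over all clients and place no limit on communication. Throughout, $\nabla_y g$ is the gradient of $g$ in its second argument.

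\begin{definition}\label{def:class}
A method is \emph{decoupled} if its query points and its output satisfy
\begin{align*}
x&\in x_0+\spn\{\nabla_xh^{(k)}(x',y';\xi),\ \nabla_xg^{(k)}(x',z';\xi)\},\\
y&\in y_0+\spn\{\nabla_yh^{(k)}(x',y';\xi)\},\qquad
z\in z_0+\spn\{\nabla_yg^{(k)}(x',z';\xi)\},
\end{align*}
where the spans run over all earlier answers. It is \emph{unified with ratio $r$} if, moreover, $(x-x_0,z-z_0)$ lies in the span of the earlier vectors $(\nabla_xF^{(k)},-r\nabla_zF^{(k)})$. The coefficients are unrestricted and may even depend on the instance.
\end{definition}

The first condition is the usual linear-span model for minimax problems \cite{zhz22}. It covers FedDS-BVRFO with any hyperparameters, when the smoothing centers start at $(x_0,y_0,z_0)$. It also covers the unconstrained, fixed-penalty versions of \cite{kwon23,kwon24,chen24}.

The second condition holds whenever one rule is applied to $x$ and $z$ with learning rates $\eta_z=r\eta_x$. Examples are simultaneous GDA, momentum, extragradient, and double smoothing in which both centers have the same rate and the same pull per step.

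\subsection{Proposed Algorithm}
Algorithm~\ref{alg} is minibatch GDA with one added term, the \emph{tether} $\gamma(y_t-z_t)$. With $\gamma=0$ it is decoupled. If also $\eta_t=1$, it is unified with ratio $1$.

\begin{algorithm}[ht]
\caption{Tethered federated GDA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(x_0,y_0,z_0)$, penalty $\rho$, tether $\gamma\ge0$, learning rates $\eta_t$, accuracy $\epsilon$.
\FOR{$t=0,1,\dots$}
\STATE The clients compute $\hat\nabla F$ at $(x_t,y_t,z_t)$, using the same minibatch for all three blocks.
\STATE If $\|\hat\nabla_xF\|\le\frac34\rho\epsilon$, return $x_t$.
\STATE $x_{t+1}=x_t-\eta_t\hat\nabla_xF$, \quad $y_{t+1}=y_t-\hat\nabla_yF-\gamma(y_t-z_t)$, \quad $z_{t+1}=z_t+\hat\nabla_zF$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To obtain a guarantee with high probability, the server selects the minibatch from logarithmically many candidates (Appendix~\ref{app:tether}).

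\section{Theoretical Analysis}
\subsection{Assumptions}
We normalize every problem constant except the PL constant to one. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

\begin{assumption}\label{as:smooth}
The stochastic gradients of each $f^{(k)}$ and $g^{(k)}$ are unbiased, have variance at most $1$, and are $1$-Lipschitz in mean square. The Hessians of $f^{(k)}$ and $g^{(k)}$ are $1$-Lipschitz, and $\|\nabla_yf^{(k)}\|\le1$.
\end{assumption}

\begin{assumption}\label{as:pl}
For every $t\in[0,\rho]$, the function $\phi=tf+g$ attains its minimum $\phi^*(x)$ over $y$ and satisfies $\|\nabla_y\phi\|^2\ge\frac2\kappa(\phi-\phi^*)$, where $\kappa\ge2$.
\end{assumption}

\begin{assumption}\label{as:start}
We have $\Phi(x_0)-\inf\Phi\le1$. The point $y_0$ minimizes $h(x_0,\cdot)$, the point $z_0$ minimizes $g(x_0,\cdot)$, and $\|y_0-z_0\|\le\rho\kappa$.
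\end{assumption}

Assumption~\ref{as:pl} is that of \cite{chen24} and makes $\Phi$ differentiable. Assumption~\ref{as:start} is an exact form of the warm start in \cite{source}. Our hard instances have identical clients, so they also satisfy the client-wise PL and heterogeneity assumptions of \cite{source}.

\begin{definition}
A point $(x,y,z)$ is $(\epsilon,\epsilon')$-\emph{stationary} if $\|\nabla_xF\|\le\rho\epsilon$ and $\|\nabla_yF\|,\|\nabla_zF\|\le\rho\epsilon'$. It is $\epsilon$-\emph{hyperstationary} if $\|\nabla\Phi(x)\|\le\epsilon$.
\end{definition}

\subsection{Lower Bounds and Convergence Rates}

\begin{theorem}\label{thm:lower}
Let $e^{-c\sqrt\kappa}\le\rho\le c/\kappa$, $\epsilon\le c/\sqrt\kappa$ and $1\le q\le\kappa$. There is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:start} with the following property. If a decoupled method draws at most
\[
\frac{c\,q^3}{\rho^2\epsilon^3}
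\]
samples, then with probability at least $3/4$ its output is neither $(\epsilon,\epsilon/q)$-stationary nor $\epsilon$-hyperstationary.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:start} hold, with $\epsilon\le1$, $\rho\le c\epsilon/\kappa^3$ and $K\le\kappa/(\rho\epsilon)$. There is a decoupled method that draws $O(\kappa^3/(K\rho^2\epsilon^3))$ samples per client and whose output, with probability at least $3/4$, is both $(\epsilon,\epsilon/\kappa)$-stationary and $\epsilon$-hyperstationary.
\end{theorem}

Taking $q=\kappa$ and $q=1$ in Theorem~\ref{thm:lower} gives our main conclusion.

\begin{corollary}\label{cor:main}
Let $\rho=c\epsilon/\kappa^3$, $\epsilon\le c/\sqrt\kappa$, $\kappa\ge C\log^2(1/\rho)$ and $K\le\kappa/(\rho\epsilon)$. The optimal total sample complexity of decoupled methods for $\epsilon$-hyperstationarity is $\Theta(\kappa^9/\epsilon^5)$. Even $(\epsilon,\epsilon)$-stationarity requires $\Omega(\kappa^6/\epsilon^5)$ samples.
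\end{corollary}

\begin{remark}
\textbf{(Optimality of the exponent $5$.)} The stationarity measure bounded in the main theorem of \cite{source} controls $(\epsilon,\epsilon)$-stationarity. Hence the per-client dependence $1/(K\epsilon^5)$ of FedDS-BVRFO cannot be improved by any decoupled method. For its measure, further smoothing or variance reduction can save at most a factor $\kappa^{3/2}$.
\end{remark}

\begin{remark}\label{rem:common}
\textbf{(Identical initial copies.)} Our instances have $\|y_0-z_0\|=\rho$. If the PL condition is required only of $g$ and $h$, as in \cite{source}, then the bound for $(\epsilon,\epsilon/q)$-stationarity holds even with $y_0=z_0$. The proof is at the end of Appendix~\ref{app:lower}.
\end{remark}

\begin{theorem}\label{thm:unified}
Let $e^{-c\sqrt\kappa}\le\rho\le c/\kappa$ and $0<r\le c\kappa$. There is a noiseless instance of dimension $O(\log(1/\rho))$, satisfying Assumptions~\ref{as:smooth}--\ref{as:start}, on which every point generated by any unified method with ratio $r$ has $\|\nabla\Phi(x)\|\ge c$.
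\end{theorem}

The last theorem shows that each obstruction needs both decoupling and the lack of strong convexity.

\begin{theorem}\label{thm:tether}
Let Assumptions~\ref{as:smooth}--\ref{as:start} hold and let $\epsilon\le1$. Put $\bar\gamma=\epsilon/(36\kappa^2)$ and $\delta=c_1\bar\gamma/\kappa$ for a small absolute constant $c_1$. Suppose $\rho\le\delta$ and $K\le\delta^{-2}$. Run Algorithm~\ref{alg} with $\tilde O(\delta^{-2})$ samples per round and $\gamma=\bar\gamma$. If $g(x,\cdot)$ is $1/\kappa$-strongly convex, one may instead take $\gamma=0$. With probability at least $3/4$, the algorithm returns an $\epsilon$-hyperstationary point
\begin{enumerate}
\item[(a)] after $O(\kappa^4/\epsilon^2)$ rounds and $\tilde O(\kappa^{10}/(K\epsilon^4))$ samples per client, if $\eta_t=\delta/(\kappa\|\hat\nabla_xF\|)$;
\item[(b)] after $O(1/(\rho\epsilon^2))$ rounds, if $\eta_t=1$ and $\rho\le c\epsilon/\kappa^{11/2}$.
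\end{enumerate}
\end{theorem}

\begin{remark}
\textbf{(Unified learning rates.)} Under strong convexity, part (b) says that plain GDA converges with three equal learning rates. The small penalty already supplies the slow time scale, and no smoothing is needed. Under the PL condition, Theorem~\ref{thm:unified} rules this out for every shared rule. One must treat $x$ and $z$ differently, as the unequal center rates of \cite{source} do, or link the copies. The tether keeps the learning rates equal, although its own weight depends on $\kappa$.
\end{remark}

Appendix~\ref{app:sketch} outlines the argument, and Appendices~\ref{app:split}--\ref{app:upper} contain the proofs.

\section{Conclusion}
Solving the penalized problem as a generic minimax problem raises the sample complexity from $\epsilon^{-4}$ to $\epsilon^{-5}$ and rules out unified learning rates once the lower level is only PL. In both cases the two copies of the lower-level variable are driven to different solutions, and a tether prevents this.

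Our lower bounds concern linear-span methods with a fixed penalty $\rho\ge e^{-c\sqrt\kappa}$. They do not cover varying penalties or coordinate-wise preconditioning. We have not optimized the power of $\kappa$ in Theorem~\ref{thm:tether}. The smallest workable ratio for unified methods also remains open: it is at least $c\kappa$, and the proof of Theorem~\ref{thm:upper} shows that $16\kappa^2$ suffices.

\appendix
\section{Proof Sketch}\label{app:sketch}
\paragraph{Splitting Analysis.} We construct a function $\psi$ without critical points whose gradient is tangent to two affine subspaces $S_0$ and $S_\rho$. Each subspace is a product of $n\approx\log_2(1/\rho)$ lines in $n$ planes. The two lines in the first plane differ in slope by $\rho$, and the difference doubles from each plane to the next. A decoupled method keeps $z$ in $S_0$ and $y$ in $S_\rho$. The upper level then requires $\psi$ to move from $0$ to $1$. This is possible only far out in the last plane, where the two subspaces are well separated.

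\paragraph{Hardness Analysis.} We put a term $-W$ into $f$ and $\rho W$ into $g$, so that it cancels in $h$ and only $z$ can see it. For Theorem~\ref{thm:lower}, noise hides $W$ near $S_0$ and is absent near $S_\rho$. Mean-squared smoothness allows this only because the subspaces have separated. For Theorem~\ref{thm:unified}, a conserved quantity keeps $z$ away from the support of $W$.

\paragraph{Upper Bounds.} Theorem~\ref{thm:upper} is a standard variance-reduction argument. For Theorem~\ref{thm:tether}, we track $(y-z)/\rho$. The Hessian of $g$ contracts it normal to the solution set, and the tether keeps it bounded along that set.

\section{Splitting Lemmas}\label{app:split}
Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi(t)=1-\Psi(|t|)$ and $\Lambda(t)=\int_{-\infty}^t\chi(s/2)\,ds$. Following \cite{carmon20}, define
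\[
\ell(s,t)=\Psi(s)\Lambda(t)-\Psi(-s)\Lambda(-t),\qquad \Gamma_n(u)=\sum_{i=1}^n\ell(u_{i-1},u_i),\qquad u_0\equiv2 .
\]
We have $|\ell|\le8$, and each derivative of $\ell$ is bounded. Both first partial derivatives are nonnegative. The function $\ell$ and all its derivatives vanish for $|s|\le1$, and $\partial_t\ell=1$ when $|s|\ge2\ge|t|$. Considering the first index $i$ with $|u_i|<2$ gives
\begin{align}\label{eq:chain}
|u_n|<2\quad\Longrightarrow\quad\|\nabla\Gamma_n(u)\|\ge1 .
\end{align}
In the variables $(\theta,u)=(\theta_0,\dots,\theta_n,u_1,\dots,u_n)$, define the affine subspaces
\[
S_\sigma=\{\theta_0=\sigma,\ \ \theta_i=2^{i-1}\sigma u_i\ \text{ for }1\le i\le n\},\qquad\sigma\in\{0,\rho\}.
\]

\begin{lemma}\label{lem:split}
For $0<\rho\le c$, there are an integer $2\le n\le C\log(1/\rho)$ and smooth functions $\psi(\theta,u)\in\R$ and $\nu(\theta,u)\in[0,1]$ with the following properties.
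\begin{enumerate}
\item[(a)] The derivatives of $\psi$ and $\nu$ of orders $1$ to $4$ have norm at most $C$. Also $\|\nabla\nu\|\le C/n$, and $|\psi|\,\|D^k\psi\|\le C$ for $k=2,3,4$.
\item[(b)] $\|\nabla_u\psi\|\ge c/n$ everywhere. For each fixed $\theta_0$, the function $\psi$ takes every real value, and it vanishes when all other coordinates vanish.
\item[(c)] For $\sigma\in\{0,\rho\}$, the gradient $\nabla\psi$ is tangent to $S_\sigma$ at every point of $S_\sigma$.
\item[(d)] $\nu=0$ in a neighborhood of $S_\rho$, and $\nu=1$ in a neighborhood of $S_0\cap\{\psi\ge1/4\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_0$ be a small absolute constant, fixed below. Choose $n$ with $\delta_0/4<2^{n-1}\rho\le\delta_0/2$.

\textbf{A chain without critical points.} For $U\in\R^n$, put
\[
\varphi(U)=\chi(U_n/N)\,\Gamma_n(U)+\int_0^{U_n}\Psi(|t|)\,dt,\qquad N=16n\max|\chi'| .
\]
If $|U_n|\ge2$, then $\partial_n\varphi\ge1-8n\max|\chi'|/N=1/2$. If $|U_n|<2$, the factor $\chi$ is locally $1$ and the integral adds a nonnegative amount to $\partial_n\Gamma_n\ge0$, so Eq.~(\ref{eq:chain}) applies. Thus $\|\nabla\varphi\|\ge1/2$ everywhere. The definition also gives
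\begin{align}\label{eq:local}
\partial_i\varphi(U)=0\qquad\text{if }i\ge2\text{ and }|U_{i-1}|,|U_i|\le1 .
\end{align}

\textbf{Rotated coordinates.} For $1\le i\le n$, write $\mathbf u_i=(u_{i-1},u_i)$ and $\boldsymbol\theta_i=(\theta_{i-1},\theta_i)$. Define
\begin{gather*}
m_i=\frac{2\theta_{i-1}u_{i-1}+\theta_iu_i}{\|\mathbf u_i\|^2},\qquad
E_i=\frac{u_i+m_i\theta_i}{\sqrt{1+m_i^2}}-u_i,\\
\zeta_i=\Psi(4\|\mathbf u_i\|)\,\chi\Big(\frac{\|\boldsymbol\theta_i\|}{\delta_0\|\mathbf u_i\|}\Big),\qquad U_i=u_i+\zeta_iE_i,
\end{gather*}
where $\zeta_iE_i=0$ near $\mathbf u_i=0$.

As a function of $(\mathbf u_i,\boldsymbol\theta_i)$, the term $E_i$ is smooth for $\mathbf u_i\ne0$ and homogeneous of degree one. It is even in $\boldsymbol\theta_i$ and vanishes at $\boldsymbol\theta_i=0$. On the support of $\zeta_i$ we therefore have
\[
|E_i|\le C\delta_0^2\|\mathbf u_i\|,\qquad\|\nabla E_i\|\le C\delta_0,\qquad\|\nabla\zeta_i\|\le\frac{C}{\delta_0\|\mathbf u_i\|},
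\]
with $C$ independent of $\delta_0$. Hence $\|\nabla(\zeta_iE_i)\|\le C\delta_0$. The matrix $\partial U/\partial u$ is bidiagonal, so we can fix $\delta_0$ such that $\|\partial U/\partial u-I\|\le1/2$ and $|U_i|\le2\|\mathbf u_i\|$. The product $\zeta_iE_i$ is homogeneous for $\|\mathbf u_i\|\ge1/2$, so
\begin{align}\label{eq:decay}
\|D^kU_i\|\le C/(1+\|\mathbf u_i\|),\qquad k=2,3,4 .
\end{align}
For a large absolute constant $M$, set
\[
\psi=\frac{\varphi(U)-\varphi(0)}{Mn},\qquad \nu=\Psi\Big(\frac{|u_n|}{n}\Big)\,\chi\Big(\frac{16\,\theta_n}{\delta_0u_n}\Big).
\]

\textbf{Proof of (a).} The function $\nu$ is a fixed function with bounded derivatives, evaluated at $(u_n,\theta_n)/n$. The function $\varphi(U)$ is a sum of $n+1$ terms with bounded derivatives, so $\psi$ has bounded derivatives. Where $|U_n|\le2N$, the value of $\psi$ is bounded as well. Elsewhere, $Mn\psi-U_n$ is locally a bounded constant, and the product bound follows from Eq.~(\ref{eq:decay}).

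\textbf{Proof of (b).} We have $\|\nabla_u\psi\|\ge\|\nabla\varphi\|/(2Mn)\ge1/(4Mn)$. If only $\theta_0$ and $u_n$ are nonzero, then $U=u$. On this line, $\psi$ vanishes at $u_n=0$ and tends to $\pm\infty$ with $u_n$.

\textbf{Proof of (c).} Fix a point of $S_\sigma$ and put $\alpha_i=2^{i-1}\sigma\le\delta_0/2$. At this point $\|\boldsymbol\theta_i\|\le\frac{\delta_0}2\|\mathbf u_i\|$. Substitution gives $m_i=\alpha_i$ and $E_i=(\sqrt{1+\alpha_i^2}-1)u_i$ whenever $\mathbf u_i\neq0$. In particular, $|U_i|\le2|u_i|$ for every $i$.

We examine each term of $Mn\nabla\psi=\sum_i\partial_i\varphi(U)\nabla U_i$. If $\|\mathbf u_i\|\le1/2$, then $i\ge2$ and the term vanishes by Eq.~(\ref{eq:local}). Otherwise $\zeta_i=1$ near the point, so $U_i=(u_i+m_i\theta_i)/\sqrt{1+m_i^2}$ there. The derivative of this expression with respect to $m_i$ is
\[
\frac{\theta_i-m_iu_i}{(1+m_i^2)^{3/2}},
\]
which is zero on $S_\sigma$. Therefore $\nabla U_i=(e_{u_i}+\alpha_ie_{\theta_i})/\sqrt{1+\alpha_i^2}$, and this vector is tangent to $S_\sigma$.

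\textbf{Proof of (d).} On $S_\rho$, either $u_n=0$ or $16\theta_n/(\delta_0u_n)>4$. In both cases $\nu$ vanishes nearby. On $S_0$ we have $U=u$, so for large $M$ the inequality $|u_n|\le2n$ implies $|\psi|<1/4$. Thus $\psi\ge1/4$ forces $|u_n|>2n$. Since $\theta_n=0$, it follows that $\nu=1$ nearby.
\end{proof}

\begin{lemma}\label{lem:pl}
Let $\phi(y)=\hat\phi(\Pi(y))$, where $\hat\phi$ is $\frac12$-strongly convex and $\Pi$ is onto. Suppose that $\|b\|\le C\sqrt\kappa\,\|D\Pi(y)^\top b\|$ for all $y$ and $b$. Then $\phi$ attains its minimum and is PL with constant $c/\kappa$.
\end{lemma}

\begin{proof}
Since $\Pi$ is onto, $\min\phi=\min\hat\phi$. Hence $\phi-\min\phi\le\|\nabla\hat\phi\|^2\le C^2\kappa\|\nabla\phi\|^2$.
\end{proof}

\paragraph{A common template.} Both hard instances have variables $x=(a,w)$ with $a\in\R$, and $y=(\theta,u,v)$. Put
\[
A(a)=\int_0^a\big(1-\Psi(t-3)\big)\,dt,\qquad\beta(a)=\Psi(a-1).
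\]
Then $A\le5$, and $A'=1$ for $a\le4$. Also $\beta=0$ for $a\le2$, and $\beta=1$ for $a\ge3$. For functions $Q$ and $W$ specified below, every client holds
\begin{align}\label{eq:template}
g=\tfrac12\theta_0^2+\tfrac12\big(\psi-\Psi(a)\big)^2+Q+\rho W,\qquad f=-\theta_0-A(a)-W .
\end{align}
The term $W$ cancels in $h$:
\begin{align}\label{eq:h}
h=\tfrac12(\theta_0-\rho)^2+\tfrac12\big(\psi-\Psi(a)\big)^2+Q-\rho A(a)-\tfrac12\rho^2 .
\end{align}
The starting point is $x_0=0$, $y_0=\rho e_{\theta_0}$, $z_0=0$. By Lemma~\ref{lem:split}(a), the derivatives of $\frac12(\psi-\Psi(a))^2$ of orders $2$ to $4$ are bounded. The hypothesis on $\rho$ gives $n\le\sqrt\kappa$.

It suffices to verify the assumptions with $C$ in place of $1$ and with PL constant $c/\kappa$. Multiplying $f$ and $g$ by a small constant then restores the normalization. This changes $\kappa$, $q$ and $\epsilon$ only by constant factors.

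\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $m=\lfloor q/(4\epsilon)\rfloor$, let $w,v\in\R^m$, and put $\bar\Gamma=8+\Gamma_m/m$. Then $0\le\bar\Gamma\le16$, and the first three derivatives of $\bar\Gamma$ are bounded by $C$. In Eq.~(\ref{eq:template}), take
\[
Q=\frac{\|v\|^2}{2\kappa}-\frac q\kappa\langle w,v\rangle,\qquad W=\beta(a)\,\Psi(4\psi)\,\bar\Gamma(v).
\]

\textbf{Smoothness and the PL condition.} Since $q\le\kappa$, the second and third derivatives of $f$ and $g$ are bounded, and so is $\nabla_yf$. Both functions depend on $y$ only through $\Pi(y)=(\theta_0,\psi,v/\sqrt\kappa)$. In these coordinates and for $t\in[0,\rho]$, the Hessian of $tf+g$ differs from the identity by at most $C\rho\kappa\le1/2$.

By Lemma~\ref{lem:split}(b), $\Pi$ is onto. Let $b=(b_0,b_1,b_2)$ and $e=D\Pi^\top b$. The $v$, $u$ and $\theta_0$ components of $e$ give, in turn,
\[
\|b_2\|\le\sqrt\kappa\|e\|,\qquad|b_1|\le Cn\|e\|,\qquad|b_0|\le\|e\|+C|b_1| .
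\]
Lemma~\ref{lem:pl} now gives Assumption~\ref{as:pl}. At $x_0$, the points $y_0$ and $z_0$ are critical for $h$ and $g$ respectively, so they are minimizers.

\textbf{The hyper-objective.} If $\beta(a)\ne0$, then $\Psi(a)=1$, and $\Psi(4\psi)=1$ near $\psi=1$. The minimizers of $g$ are therefore described by $\theta_0=0$, $\psi=\Psi(a)$ and $v=v(x)$, where
\begin{align}\label{eq:v}
v(x)=qw-\kappa\rho\,\beta(a)\nabla\bar\Gamma(v(x)).
\end{align}
Thus $\Phi=-A(a)-\beta(a)\bar\Gamma(v(x))\ge-21$ and $\Phi(0)=0$. This verifies Assumption~\ref{as:start}.

\textbf{The noise.} We use a smoothed progress indicator, as in \cite{arjevani23}. With $v_0\equiv2$, put
\[
\Theta_j(v)=\chi\Big(2\sum_{k\ge j}\Psi(2|v_k|)\Big),\qquad\tilde\Gamma(v)=\sum_{j=1}^m\ell(v_{j-1},v_j)\,\Theta_j(v).
\]
The $j$-th summand and its derivatives vanish unless $|v_{j-1}|>1$ and $|v_k|<1$ for all $k\ge j$. This happens for at most one $j$.

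A nonnegative function with bounded second derivative satisfies $(\Psi')^2\le C\Psi$. Hence $\sum_{k\ge j}\Psi'(2|v_k|)^2\le C$ on the support of $\Theta_j$. The Hessian of the sum inside $\Theta_j$ is diagonal and bounded. It follows that $\tilde\Gamma$ and its first two derivatives are bounded independently of $m$.

Let $\xi$ be Bernoulli with mean $p=\rho^2/m^2$. Leave $f$ noiseless, and set
\[
g(x,y;\xi)=g(x,y)+\frac\rho m\Big(\frac\xi p-1\Big)\,\beta(a)\,\Psi(4\psi)\,\nu\,\tilde\Gamma(v).
\]
The random coefficient has mean zero and second moment at most $\rho^2/(m^2p)=1$. The function it multiplies has bounded first and second derivatives. So Assumption~\ref{as:smooth} holds.

\textbf{Reachable points.} Let $j$ be the number of samples drawn so far with $\xi=1$. We claim that every point allowed by Definition~\ref{def:class} has the following two properties.
\begin{enumerate}
\item[(i)] The $(\theta,u)$ part of $y$ lies in $S_\rho$, and that of $z$ lies in $S_0$.
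\item[(ii)] The vector $w$ and the $v$ parts $v^y,v^z$ of $y,z$ are supported on the first $j$ coordinates.
\end{enumerate}
These are affine conditions that hold at the start. It therefore suffices to examine the gradients at points that satisfy them.

Near $y$ we have $\nu=0$, so $h(\cdot;\xi)$ is given by Eq.~(\ref{eq:h}). Its $(\theta,u)$ gradient is a multiple of $\nabla\psi$ and is thus tangent to $S_\rho$. Its $w$ and $v$ gradients are combinations of $w$ and $v^y$.

Near $z$ we have $\Psi(4\psi)\nu=\Psi(4\psi)$ by Lemma~\ref{lem:split}(d). So $g(\cdot;\xi)$ is $g$ with $\Gamma_m$ replaced by $\Gamma_m+(\xi/p-1)\tilde\Gamma$. Its $(\theta,u)$ gradient is again a multiple of $\nabla\psi$, and is tangent to $S_0$. Only the chain can reveal a new coordinate of $v$. Near $v^z$, the functions $\Theta_i$ do not depend on coordinates beyond $j$, and the links with $i>j+1$ vanish. Hence at most coordinate $j+1$ is revealed.

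If $\xi=0$, the chain equals $\sum_i\ell(v_{i-1},v_i)(1-\Theta_i)$. Its terms with $i>j$ vanish near $v^z$, so nothing is revealed. This proves the claim.

Suppose at most $m/(4p)=m^3/(4\rho^2)$ samples are drawn. By Markov's inequality, $j<m$ with probability at least $3/4$. On this event the output has $w_m=v^z_m=0$. Since $m^3/(4\rho^2)\ge cq^3/(\rho^2\epsilon^3)$, it remains to show that such a point fails both stationarity tests.

\textbf{The output is not hyperstationary.} Eq.~(\ref{eq:v}) gives $\|\partial_av(x)\|\le C\kappa\rho$. For $a\le4$, this yields
\[
\partial_a\Phi\le-1-\beta'\bar\Gamma+C\kappa\rho\le-1/2 .
\]
For $a>4$, it gives
\[
\nabla_w\Phi=-q\big(I+\kappa\rho\nabla^2\bar\Gamma\big)^{-1}\nabla\bar\Gamma(v(x)),\qquad|v_m(x)|\le C\kappa\rho<2 .
\]
By Eq.~(\ref{eq:chain}), $\|\nabla_w\Phi\|\ge q/(2m)\ge2\epsilon$.

\textbf{The output is not $(\epsilon,\epsilon/q)$-stationary.} Suppose it is. Write $\psi^y$ and $\psi^z$ for the values of $\psi$ at the two copies. The $u$ components of $\nabla_yF$ and $\nabla_zF$, together with Lemma~\ref{lem:split}(b), give
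\[
|\psi^y-\Psi(a)|\le Cn\rho\epsilon,\qquad\big|\psi^z-\Psi(a)+4\rho\beta\Psi'(4\psi^z)\bar\Gamma\big|\le Cn\rho\epsilon .
\]
If $\beta(a)\ne0$, the second inequality forces $\psi^z>1/2$. Then $\Psi(4\psi^z)=1$ and $\Psi'(4\psi^z)=0$. In every case, therefore, $|\psi^y-\psi^z|\le Cn\rho\epsilon$. If $a\le4$, then because $n\epsilon\le c$,
\[
\partial_aF=-\rho-\Psi'(a)(\psi^y-\psi^z)-\rho\beta'\Psi(4\psi^z)\bar\Gamma\le-\rho/2,
\]
which contradicts stationarity. So $a>4$ and $\beta=\Psi(4\psi^z)=1$. Direct computation then gives
\[
\nabla_wF+q\big(\nabla_{v^y}F+\nabla_{v^z}F\big)=-\rho q\nabla\bar\Gamma(v^z).
\]
The left side has norm at most $3\rho\epsilon$. By Eq.~(\ref{eq:chain}), the right side has norm at least $\rho q/m\ge4\rho\epsilon$. This contradiction completes the proof. \qed

\paragraph{Proof of Remark~\ref{rem:common}.} Remove the variable $\theta_0$. Define $g$ and its noise by substituting $\theta_0=0$. Define $h$ by substituting $\theta_0=\rho$ in Eq.~(\ref{eq:h}), and set $f=(h-g)/\rho$. Up to a constant,
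\[
f=\frac1\rho\int_0^\rho\partial_{\theta_0}\Big[\tfrac12\big(\psi-\Psi(a)\big)^2\Big]d\theta_0-A(a)-W .
\]
The integral term has bounded derivatives of orders $1$ to $3$, and its value on $Y^*(x)$ is $O(\rho)$. Both $g$ and $h$ are PL by Lemma~\ref{lem:pl}, and at $x_0$ both are minimized by $y_0=z_0=0$. The descriptions of the reachable points and of $\nabla F$ are unchanged, so the last step above applies. \qed

\section{Proof of Theorem~\ref{thm:unified}}
Let $w,v\in\R^2$ and $s=\max\{1,\sqrt r\}$. Put
\[
d=\frac1s\big(v_1,\ v_2-\sqrt r\,w_1\big),\qquad\vartheta=\frac\pi2\,\nu\,\chi(\|d\|).
\]
For a small absolute constant $c_0$, define
\[
R=d_1\cos\vartheta+d_2\sin\vartheta-c_0\,\Psi(4\psi)\,\nu\,\chi(\|d\|).
\]
In Eq.~(\ref{eq:template}), take
\[
Q=\tfrac12R^2,\qquad W=\beta(a)\,\Psi(4\psi-1)\,\chi(4R/c_0)\,\sin w_2 .
\]

\textbf{The assumptions.} The function $R$ has bounded derivatives. It is bounded for $\|d\|\le2$ and equals $d_1$ elsewhere. This gives the smoothness bounds.

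For fixed $\nu$, rotating $d$ by the angle $-\vartheta$ preserves $\|d\|$. This map is therefore inverted by the rotation by $+\vartheta$, and both maps have bounded derivatives. So the gradient of its first component, $d_1\cos\vartheta+d_2\sin\vartheta$, has norm at least an absolute constant. For small $c_0$, we conclude that $\|\nabla_vR\|\ge c/s$.

The map $\Pi=(\theta_0,\psi,R)$ is onto, because $R=v_1/s$ for large $|v_1|$. Let $e=D_y\Pi^\top b$. Its $v$ component gives $|b_2|\le Cs\|e\|$. The vector $\nabla_uR$ is a combination of $\nabla_u\psi$ and $\nabla_u\nu$ with bounded coefficients, so $\|\nabla_uR\|\le C\|\nabla_u\psi\|$ by Lemma~\ref{lem:split}(a,b). The $u$ and $\theta_0$ components of $e$ then give
\[
|b_1|\le C(n\|e\|+|b_2|),\qquad|b_0|\le\|e\|+C(|b_1|+|b_2|).
\]
In the coordinates $\Pi$, the Hessian of $tf+g$ is within $C\rho$ of the identity. Since $n,s\le\sqrt\kappa$, Lemma~\ref{lem:pl} gives Assumption~\ref{as:pl}.

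The minimizers of $g$ are the points with $\Pi=(0,\Psi(a),0)$, so
\[
\Phi=-A(a)-\beta(a)\sin w_2 .
\]
At the starting point both copies have $\psi=R=0$, so Assumption~\ref{as:start} holds.

\textbf{Reachable points.} We claim that a unified method stays in the affine set defined by the following conditions:
\begin{itemize}
\item $w_2=0$;
\item $y$ has $(\theta,u)\in S_\rho$ and $v=0$;
\item $z$ has $(\theta,u)\in S_0$, $v_1=0$ and $v_2=\sqrt r\,w_1$.
\end{itemize}
Fix a point of this set. At $y$ we have $\nu=0$ and $R=d_1=0$, so $Q$ contributes no gradient. By Eq.~(\ref{eq:h}), $\nabla_wh=0$ and $\nabla_yh$ is a multiple of $\nabla\psi$, which is tangent to $S_\rho$.

At $z$ we have $d=0$ and $R=-c_0\Psi(4\psi)$. If $\psi<1/2$, the factor $\Psi(4\psi-1)$ vanishes nearby. If $\psi\ge1/2$, then $R=-c_0$ and the factor $\chi(4R/c_0)$ vanishes nearby. Hence $W$ contributes no gradient, and $\partial_{w_2}F=0$.

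If $R=0$ at $z$, then $Q$ contributes no gradient either. Otherwise $\psi>1/4$, so $\nu=1$ nearby, and locally $R=d_2-c_0\Psi(4\psi)$. In both cases the $(\theta,u)$ gradient of $g$ at $z$ is a multiple of $\nabla\psi$, which is tangent to $S_0$. The $(w_1,v_1,v_2)$ components of $(\nabla_xF,-r\nabla_zF)$ are
\[
\frac Rs\big(\sqrt r,\ 0,\ r\big).
\]
This vector preserves both $v_1=0$ and $v_2=\sqrt r\,w_1$, which proves the claim.

Finally, at $w_2=0$ we have $\partial_a\Phi=-1$ for $a\le4$ and $\partial_{w_2}\Phi=-1$ for $a\ge3$. So $\|\nabla\Phi\|\ge1$ at every reachable point, before normalization. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}
We use the following known facts. Write $\Phi_\rho=(h^*-g^*)/\rho$.

\begin{lemma}\label{lem:known}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold, with $\rho\le1$.
\begin{enumerate}
\item[(i)] \textup{\cite{karimi16,nouiehed19}} Let $\phi\in\{g,h\}$. The distance from $y$ to the minimizers of $\phi(x,\cdot)$ is at most $\sqrt{2\kappa(\phi-\phi^*)}\le\kappa\|\nabla_y\phi\|$. The function $\phi^*$ is $C\kappa$-smooth, and $\nabla\phi^*(x)=\nabla_x\phi(x,\bar y)$ for every minimizer $\bar y$.
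\item[(ii)] \textup{\cite{kwon24,chen24}} $\Phi$ is $C\kappa^3$-smooth, $|\Phi-\Phi_\rho|\le C\rho\kappa$, and $\|\nabla\Phi-\nabla\Phi_\rho\|\le C\rho\kappa^3$.
\item[(iii)] \textup{\cite{kwon24,chen24}} At a point $(x,\bar z)$ with $\bar z\in Y^*(x)$, let $H=\nabla^2_{yy}g$, $J=\nabla^2_{xy}g$ and $\lambda^*=-H^\dagger\nabla_yf$. The nonzero eigenvalues of $H$ lie in $[1/\kappa,1]$, and $J$ vanishes on $\ker H$. Moreover, $H\lambda^*=-\nabla_yf$ and $\nabla\Phi(x)=\nabla_xf+J\lambda^*$.
\end{enumerate}
\end{lemma}

All batches below are rounded up to multiples of $K$ and split evenly among the clients. Their averages are then unbiased for the global gradients.

\subsection{Proof of Theorem~\ref{thm:upper}}
We run GDA with the SPIDER estimator \cite{spider}, as in \cite{cyl22}. Let
\[
a=\nabla_xF,\qquad b=\big(\nabla_yh(x,y),\ \nabla_yg(x,z)\big),
\]
and let $(\hat a,\hat b)$ be their estimates. Every $B$ steps, the estimates are recomputed from $B^2$ samples. At the other steps, they are updated with the average of $B$ same-sample gradient differences. The iteration is
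\[
x_+=x-\eta_x\hat a,\qquad(y,z)_+=(y,z)-\eta\hat b,
\]
where $\eta$ is a small absolute constant and $\eta_x=\eta/(16\kappa^2)$. This method is decoupled.

Consider the potential $\mathcal P=h(x,y)+g(x,z)-2g^*(x)$. It satisfies $\mathcal P\ge\rho\Phi_\rho(x)$, with equality at the start, so $\mathcal P_0-\inf\mathcal P\le C\rho$. Its gradient in $(y,z)$ is $b$. Lemma~\ref{lem:known}(i) gives
\[
\|\nabla_x\mathcal P-a\|\le2\kappa\|b\|,\qquad\|a-\rho\nabla\Phi_\rho\|\le C\kappa\|b\| .
\]
Put $e^2=\|a-\hat a\|^2+\|b-\hat b\|^2$. The second-order error of one step is at most $C(\kappa\eta_x^2\|\hat a\|^2+\eta^2\|\hat b\|^2)$. Applying $-2\langle s,t\rangle=\|s-t\|^2-\|s\|^2-\|t\|^2$ to both first-order terms yields, for small $\eta$,
\[
\mathcal P_+\le\mathcal P-\frac{\eta_x}4\|\hat a\|^2-\frac\eta4\big(\|b\|^2+\|\hat b\|^2\big)+\eta e^2 .
\]
Between recomputations the estimation error is a martingale. Mean-squared smoothness therefore gives
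\[
\sum_{t<T}\E e_t^2\le\frac{CT}{B^2}+C\sum_{t<T}\E\big[\eta_x^2\|\hat a_t\|^2+\eta^2\|\hat b_t\|^2\big].
\]
For small $\eta$, the last sum is absorbed by the descent terms. Summing over $t$, we obtain
\[
\frac1T\sum_{t<T}\E\big[\|a_t\|^2+\kappa^2\|b_t\|^2\big]\le C\kappa^2\Big(\frac\rho T+\frac1{B^2}\Big).
\]
Take $T=C\kappa^2/(\rho\epsilon^2)$ and $B=C\kappa/(\rho\epsilon)$, so that the right side is at most $c\rho^2\epsilon^2$. By Markov's inequality and Lemma~\ref{lem:known}(ii), a uniformly random iterate has both stationarity properties with probability at least $3/4$. The total number of samples is $O(TB+B^2)=O(\kappa^3/(\rho^2\epsilon^3))$. \qed

\subsection{Proof of Theorem~\ref{thm:tether}}\label{app:tether}
Put $\lambda_t=(y_t-z_t)/\rho$ and $G_t=\hat\nabla_xF/\rho$. We prove by induction on $t$ that, until the algorithm stops,
\begin{align}\label{eq:induct}
\|\lambda_t\|\le3\kappa,\qquad\|G_t-\nabla\Phi(x_t)\|\le\epsilon/4,\qquad\|x_{t+1}-x_t\|\le\delta/\kappa .
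\end{align}
The constants $C$ and those in $O(\cdot)$ below do not depend on $c_1$.

\textbf{The minibatch.} When $\|\lambda_t\|\le3\kappa$, Assumption~\ref{as:smooth} bounds by $C$ the single-sample variance of
\[
Z=\Big(\nabla_zF,\ \frac{\nabla_yF+\nabla_zF}{\rho\kappa},\ \frac{\nabla_xF}{\rho\kappa}\Big).
\]
Indeed, each of the last two numerators is $\rho\nabla f$ plus a same-sample difference of gradients of $g$ at $y_t$ and $z_t$.

Let $T$ be the claimed number of rounds. Draw $C\log T$ independent minibatches of size $C/\delta^2$. With probability at least $1-1/(4T)$, a majority of them estimate $Z$ to within $\delta/3$. Following \cite{ny83}, select a minibatch whose estimate is within $2\delta/3$ of a majority of the estimates. Its error is at most $\delta$. By a union bound, we may assume this holds in every round.

\textbf{Tracking the lower level.} Let $D_t=g(x_t,z_t)-g^*(x_t)$ and $b_t=\nabla_yg(x_t,z_t)$. The $z$ step changes this gap by at most $(\delta^2-\|b_t\|^2)/2$. By Lemma~\ref{lem:known}(i), the $x$ step then adds at most $\delta(2\|b_t\|+\delta)+C\delta^2$. Thus
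\[
D_{t+1}\le D_t-\tfrac14\|b_t\|^2+C\delta^2\le\Big(1-\frac1{2\kappa}\Big)D_t+C\delta^2 .
\]
Since $D_0=0$, we obtain $\dist(z_t,Y^*(x_t))\le C\kappa\delta$.

\textbf{Freezing the Hessian.} Divide time into windows of $\lceil\kappa\rceil$ steps. At the start of a window, let $\bar x$ be the current $x$, and let $\bar z\in Y^*(\bar x)$ be nearest to the current $z$. Take $H$, $J$ and $\lambda^*$ at $(\bar x,\bar z)$, so that $\|\lambda^*\|\le\kappa$. During the window, $\|x_t-\bar x\|\le2\delta$ and
\[
z_{t+1}-\bar z=(I-H)(z_t-\bar z)+O\big(\delta+\|z_t-\bar z\|^2\big).
\]
Since $\|I-H\|\le1$ and $\kappa^2\delta\le c_1$, induction gives $\|z_t-\bar z\|\le C\kappa\delta$ up to and including the end of the window. The same bound holds for $y_t$, because $\rho\le\delta$.

\textbf{Tracking the difference of the copies.} Subtract the $z$ update from the $y$ update and use the Lipschitz continuity of the Hessian of $g$. This gives
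\[
\lambda_{t+1}-\lambda^*=\big((1-\gamma)I-H\big)(\lambda_t-\lambda^*)-\gamma\lambda^*+O(\kappa^2\delta),
\]
where $\kappa^2\delta=c_1\kappa\bar\gamma$. Let $P_t$ and $N_t$ be the norms of the components of $\lambda_t-\lambda^*$ in the range and in the kernel of $H$. For $\gamma=\bar\gamma$,
\begin{align}\label{eq:PN}
P_{t+1}\le\Big(1-\frac1\kappa\Big)P_t+(1+Cc_1)\kappa\bar\gamma,\qquad N_{t+1}\le(1-\bar\gamma)N_t+Cc_1\kappa\bar\gamma .
\end{align}
Under strong convexity $N_t=0$, and Eq.~(\ref{eq:PN}) also holds with $\gamma=0$. This is the only step that uses the tether.

Consecutive reference points are within $C\kappa\delta$ of each other. By standard perturbation bounds \cite{wedin73}, the projector onto the range of $H$ then changes by at most $C\kappa^2\delta$, and $H^\dagger$ changes by at most $C\kappa^3\delta$. Changing the reference point therefore changes $P_t$ and $N_t$ by at most $C\kappa^3\delta=Cc_1\kappa^2\bar\gamma$. From the start of one window to the start of the next,
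\[
P\ \mapsto\ \text{at most }\ P/e+(2+Cc_1)\kappa^2\bar\gamma,\qquad
N\ \mapsto\ \text{at most }\ (1-\kappa\bar\gamma/2)N+Cc_1\kappa^2\bar\gamma .
\]
Initially $N_0\le\|\lambda_0\|\le\kappa$. The identities $\nabla_yh(x_0,y_0)=\nabla_yg(x_0,z_0)=0$ give $H(\lambda_0-\lambda^*)=O(\rho\kappa^2)$, and hence $P_0\le Cc_1\kappa^2\bar\gamma$.

For small $c_1$, it follows that $P\le5\kappa^2\bar\gamma$ and $N\le\kappa$ at the start of every window. Inside a window, Eq.~(\ref{eq:PN}) gives $P_t\le8\kappa^2\bar\gamma$ and $N_t\le\kappa$. Thus $\|\lambda_t\|\le\|\lambda^*\|+P_t+N_t\le3\kappa$, which is the first part of Eq.~(\ref{eq:induct}).

\textbf{The hypergradient error.} The same expansion and Lemma~\ref{lem:known}(iii) give
\[
G_t=\nabla\Phi(\bar x)+J(\lambda_t-\lambda^*)+O(\kappa^2\delta).
\]
Since $J$ vanishes on $\ker H$, the middle term has norm at most $P_t$. Also $\|\nabla\Phi(x_t)-\nabla\Phi(\bar x)\|\le C\kappa^3\delta$. The total error is at most $9\kappa^2\bar\gamma=\epsilon/4$, which is the second part of Eq.~(\ref{eq:induct}). In particular, the returned point is $\epsilon$-hyperstationary.

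\textbf{Descent.} Before the algorithm stops, $\|G_t\|>3\epsilon/4$, so $\langle\nabla\Phi(x_t),G_t\rangle\ge\frac23\|G_t\|^2$. For a step of length at most $\delta/\kappa$, smoothness of $\Phi$ gives
\[
\Phi(x_{t+1})\le\Phi(x_t)-\tfrac12\,\rho\,\eta_t\|G_t\|^2 .
\]
In case (a), the step length is exactly $\delta/\kappa$. Each step decreases $\Phi$ by at least $c\delta\epsilon/\kappa$, so there are $O(\kappa^4/\epsilon^2)$ rounds. Each round uses $\tilde O(\kappa^6/\epsilon^2)$ samples.

In case (b), $\Phi$ has decreased so far, so $\Phi(x_t)-\inf\Phi\le1$. Smoothness then gives $\|G_t\|\le C\kappa^{3/2}$. By the hypothesis on $\rho$, the step length $\rho\|G_t\|$ is at most $\delta/\kappa$. Each step decreases $\Phi$ by at least $c\rho\epsilon^2$, so there are $O(1/(\rho\epsilon^2))$ rounds.

In both cases the third part of Eq.~(\ref{eq:induct}) holds, which closes the induction. \qed

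\end{document}
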